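# Limits on the Power of Prediction: A Sharp Conditional Hardness Threshold for Predictive Service Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge computing (MEC), a service follows its user under a long-term migration budget. The predictive service placement (**PSP**) algorithm of Ma, Zhou and Chen plans each frame of $T$ predicted slots by a shortest path. We ask how much closer an efficient algorithm can come to the best policy with the same predictor. Assume i.i.d. user locations, exact predictions, latencies in $[0,1]$, and migration costs of at most $R$ times the per-slot budget. We show that **PSP** comes within $\Gamma=(R-1)/(T+R-1)$ of the optimal latency as its control parameter grows. Our main result is a matching lower bound. For every integer $R\ge2$ and $\varepsilon>0$, polynomial-size controllers cannot guarantee a gap of $(1-\varepsilon)\Gamma$ on all instances unless PSPACE has quasi-polynomial circuits. This sharp bound uses asymmetric migration costs. For metric costs in $\{1,2\}$, we show that distinguishing optimal latency zero from optimal latency above $T^{-1-\varepsilon}$ is PSPACE-hard. The proofs embed an interactive proof in the network, with the predicted locations as its random coins.

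## I. INTRODUCTION

Mobile edge computing keeps latency low by hosting each user's service on a nearby node. When the user moves, the service may have to move too, and every migration is charged to the operator's budget. A forecast of the user's next locations helps to decide which migrations are worth their cost.

Ma, Zhou and Chen [1] use such a forecast in their **PSP** algorithm. It divides time into frames of $T$ slots, prices migration by a virtual queue, and solves one shortest-path problem per frame. This is fast, but it appears to waste information. In the last slot of a frame, **PSP** ignores the future, although its predictor could supply $T-1$ further slots.

One could instead replan in every slot, exploit history as in the **PSP-WU** variant of [1], or train a large model offline. The natural target for these schemes is the best policy with the same predictor. Only computation separates them from that target. How close can an efficient scheme come?

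We answer this question in the worst case, for i.i.d. locations, exact predictions and latencies in $[0,1]$. Let $R$ be the ratio of the largest migration cost to the per-slot budget. Our contributions are as follows.

- We show that the latency gap of **PSP** is at most $\Gamma+R^2T/V$, where $V$ is its control parameter and
$$\Gamma=\frac{R-1}{T+R-1}.$$
- For every integer $R\ge2$, we show that polynomial-size controllers cannot guarantee $(1-\varepsilon)\Gamma$ unless PSPACE has quasi-polynomial circuits. Controllers may use randomness, memory and unlimited offline training. The hard instances have time-invariant, asymmetric costs.
- For metric costs in $\{1,2\}$, the same assumption rules out a gap of $\Gamma/45$. The weaker assumption $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$ rules out $T^{-1-\varepsilon}$, and the corresponding decision problem is PSPACE-hard.

Section II reviews related work and Section III states the model. Section IV analyzes **PSP**. Section V proves the matching lower bound, Section VI treats metric costs, and Section VII concludes.

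## II. RELATED WORK

Earlier work falls into three groups: i) control with predictions, ii) complexity of planning, and iii) interactive proofs.

In the first group, [2] applies Lyapunov optimization to budgeted service placement, and [3] plans over a window of predicted costs. Our upper bound combines the drift method [4] with the familiar argument that frame-based control pays for one extra move per frame [5]. Lower bounds with prediction windows, such as [6], [7], compare an algorithm with an offline optimum that knows more. They do not bound the distance to a policy with the same information.

In the second group, explicit Markov decision processes are solvable in polynomial time, while partial observation makes them PSPACE-hard [8]. Proof systems were used in [9] to show hardness of approximating stochastic problems. Two works are closest to ours. Pla et al. [10] prove that optimal planning with at least two steps of transition lookahead is NP-hard. Löding and Repke [11] prove that it is PSPACE-complete to decide whether a given lookahead suffices to resolve an automaton's choices on every accepted word. These statements concern exact solutions. We obtain a gap under uniformly random inputs, and it matches the guarantee of an efficient algorithm, including the constant.

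The third group supplies our tools. We use Shen's version [13] of Shamir's protocol [12]. Our chained fingerprint is in the spirit of interactive authentication [14]. Merging two polynomial evaluations along a line is used in [15], and evaluating a multilinear extension in one pass is used in [16]. Passing from average-case to worst-case hardness follows [17], [18]. Our contribution is to combine these into a verifier that sees its coins only after a delay, and to realize it as a placement problem.

## III. PROBLEM FORMULATION

### A. Service Placement Model

There are $N$ nodes. The user's locations $z(1),z(2),\dots$ are i.i.d. in a finite set $\mathcal Z$. In slot $t$ the service runs on node $x(t)$, and $x(0)$ is fixed. The latency and migration cost are
$$L(t)=H(x(t),z(t))\in[0,1],\qquad E(t)=P_{x(t-1),x(t)}\in[0,R],$$
where $P_{ii}=0$ and $R>1$. We normalize the budget to 1. A policy is *feasible* if
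$$\limsup_{h\to\infty}\frac1h\sum_{t=1}^h\mathbb E\,E(t)\le1 .$$
Its latency $L_{av}$ is the corresponding upper limit for $L(t)$.

An instance is *basic* if it has three properties:

- Locations are uniformly distributed.
- Each node has a label in $\mathcal Z$. Its latency is 0 when the label equals $z(t)$, and 1 otherwise.
- $P_{ji}\in\{1,R\}$ for all $j\ne i$.

### B. Policies and Controllers

A *$T$-slot policy* chooses $x(t)$ from $z(1),\dots,z(t+T-1)$ and private randomness. This is the prediction window $W=T-1$ of [1]. Let $L_T^*$ be the infimum of $L_{av}$ over feasible $T$-slot policies.

A *controller of size $s$* applies, in each slot, a Boolean circuit with at most $s$ gates, inputs included. The circuit reads its memory, the window $z(t),\dots,z(t+T-1)$ and fresh random bits. It outputs $x(t)$ and the new memory. The circuit may depend arbitrarily on the instance and on $t$. *Polynomial size* means polynomial in $N+|\mathcal Z|+T$.

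## IV. BENCHMARK: FRAME-BASED SERVICE PLACEMENT

### A. The PSP Algorithm

**PSP** maintains the queue $Q(t+1)=\max\{Q(t)+E(t)-1,0\}$, which starts empty. In a frame that begins with backlog $Q$, it follows a schedule minimizing
$$\sum_{t\in\text{frame}}\big[VL(t)+Q\,(E(t)-1)\big].\tag{1}$$
This takes $O(N^2T)$ operations. The objective in [1, Eq. (20)] has a further term, which does not depend on the schedule.

### B. Performance Analysis of PSP

**Theorem 1.** *For every instance of Section III and every $V>0$, **PSP** is feasible and satisfies*
$$L_{av}\le L_T^*+\Gamma+\frac{R^2T}{V},\qquad Q(t)\le V+2RT .$$

*Proof.* For $\lambda\ge0$, let
$$\mu(\lambda)=\mathbb E\min_{x_1,\dots,x_T}\Big[\sum_{t=1}^TH(x_t,z(t))+\lambda\sum_{t=2}^TP_{x_{t-1},x_t}\Big].$$
Any $T$ consecutive decisions of a feasible policy are a candidate for the corresponding minimum. Averaging over starting slots gives $\mu(\lambda)\le TL_T^*+\lambda(T-1)$.

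Consider a frame and put $\lambda=Q/V$. Its locations are independent of all earlier decisions. One candidate in (1) pays at most $R$ to join the schedule attaining the minimum above. Another never migrates. Hence the conditional expectation of (1), divided by $V$, is at most both
$$TL_T^*+\lambda(R-1)\qquad\text{and}\qquad T-\lambda T .$$
Average these bounds with weights $1-\Gamma$ and $\Gamma$. The terms in $\lambda$ cancel, leaving at most $T(L_T^*+\Gamma)$.

Within the frame, $|E(t)-1|\le R$ and $|Q(t)-Q|\le(T-1)R$. Therefore
$$\tfrac12Q(t+1)^2-\tfrac12Q(t)^2\le Q\,(E(t)-1)+R^2T .$$
Adding $VL(t)$, taking expectations and summing over frames proves the latency bound.

If $Q\ge V$, comparison with never migrating gives $\sum E(t)\le T$ over the frame. The backlog after any frame is at most $\max\{Q+\sum(E(t)-1),\,RT\}$. By induction, frames start with $Q\le V+RT$. This gives the backlog bound, which implies feasibility. ∎

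For fixed integer $R\ge2$ and fixed $\varepsilon>0$, **PSP** is thus a polynomial-size controller with gap at most $(1+\varepsilon)\Gamma$ on basic instances.

## V. LIMITS OF PREDICTIVE SERVICE PLACEMENT

We build a network in which a long run of cheap, zero-latency moves encodes a successful interactive proof. The best policy can always supply the proof. A controller that cannot must pay for about one expensive migration every $T$ slots.

### A. A Proof System with Few Registers

Fix a language in PSPACE and an input length $a$. By the construction of [19], membership is expressed by a quantified Boolean formula $\Phi$ of size polynomial in $a$. Its free variables are $X_1,\dots,X_a$. The variables $X_{a+1},\dots,X_n$ are quantified in that order, with $n\ge2$. Its matrix is a conjunction of $K\ge1$ clauses, each on at most three variables. Let $f:\mathbb F_q^a\to\mathbb F_q$ be the multilinear extension of $\Phi$, for a prime $q$ chosen later.

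The protocol has $m=n(1+n-a+K)$ rounds, grouped into passes of $n$ rounds. The first pass only draws coins. Next comes one pass per quantifier, outermost first, and then one pass per clause. Round $i$ acts on the variable $X_j$ with $j\equiv i\pmod n$.

For $i>n$, let $C_i$ be the multilinear extension of a clause if $i$ is the last round of that clause's pass. Otherwise let $C_i=1$. Set
$$\phi_i(x,A,B)=\begin{cases}AB&\text{in the pass of }\forall X_j,\\ A+B-AB&\text{in the pass of }\exists X_j,\\ (1-x)A+xB&\text{otherwise.}\end{cases}$$
Define $p_m=1$ and, for $i=m,\dots,n+1$,
$$p_{i-1}=\phi_i\big(X_j,\ (C_ip_i)|_{X_j=0},\ (C_ip_i)|_{X_j=1}\big).\tag{2}$$

**Lemma 1.** *Every $C_ip_i$ has degree at most 2 in each variable, and $p_n=f$.*

*Proof.* The third form of $\phi_i$ linearizes $X_j$, raises no other degree, and preserves values on $\{0,1\}^n$. Go through the passes backward. A clause pass multiplies two multilinear polynomials and then linearizes every variable. The pass that quantifies $X_j$ receives a multilinear polynomial in $X_1,\dots,X_j$. It eliminates $X_j$ with one multiplication and then linearizes the remaining variables. After each pass we therefore have the multilinear extension of the part of $\Phi$ processed so far. ∎

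Round $i$ has a uniform coin $r_i\in\mathbb F_q$. For $i\ge n$, let $\mathbf r^i\in\mathbb F_q^n$ assign to each variable its latest coin. Thus round $i>n$ replaces $r_{i-n}$ by $r_i$.

Round $n$ ends with the prover announcing its *answer* $v_n$. In each round $i>n$, the prover sends a polynomial $g_i$ of degree at most 2 before the coin, and a value $v_i$ after it. The verifier checks
$$\phi_i(r_{i-n},g_i(0),g_i(1))=v_{i-1}\quad\text{before the coin},\tag{3}$$
$$C_i(\mathbf r^i)\,v_i=g_i(r_i)\quad\text{after the coin}.\tag{4}$$
Finally it checks $v_m=1$.

The honest prover sends $v_i=p_i(\mathbf r^i)$. Its polynomial $g_i^*$ is $C_ip_i$ with all variables except $X_j$ set according to $\mathbf r^{i-1}$. By (2), these messages pass every check. Apart from access to $r_{i-n}$, the verifier needs only $O(1)$ field elements of memory, since $C_i$ involves at most three coins of the current pass.

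### B. Verification with Delayed Coins

A coin must be unknown when the preceding message is sent, so it must lie beyond the prediction window. The network senses that location only $T$ slots later, and a node cannot store all the intervening messages. We therefore let the prover report each coin once it is predicted, and audit the reports afterward.

Let $\mathcal Z=\mathbb F_q^3$ and $\kappa=\lceil\log_2(m+1)\rceil$. A *checker* runs through $\ell=T+\sigma m$ layers and reads one label from $\mathcal Z$ in each. The label of layer $T+\sigma i$ is the coin $\omega_i=(r_i,\tau_i,\rho_i)$. We use two versions:

- The *narrow* checker has any integer $\sigma\ge1$ and $T=\sigma n$.
- The *wide* checker has $\sigma=1$ and any $T>m$.

Both perform the following operations.

*1) Running the rounds.* At layer $\sigma i$, for $1\le i\le m+1$, the checker first completes round $i-1$, if $i>1$. It uses a reported coin $\tilde\omega_{i-1}$ in place of $\omega_{i-1}$. If $i\le m$, it then performs the part of round $i$ that precedes the coin. The messages received remain in its registers until the next such layer.

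*2) Auditing the reports.* Put $d_0=0$ and $\omega_0=0$, and define
$$\psi_i(X)=d_{i-1}+r_{i-1}X+\tau_{i-1}X^2+\rho_{i-1}X^3,\qquad d_i=\psi_i(\rho_i).$$
The checker maintains $(d_i,\omega_i)$ from the labels. By the same recursion it maintains $(\tilde d_i,\tilde\omega_i)$ from the reports, with polynomials $\tilde\psi_i$. At layer $\ell$ it checks $(\tilde d_m,\tilde\omega_m)=(d_m,\omega_m)$.

*3) Retrieving old coins.* In the narrow checker, layer $\sigma i$ carries the label $\omega_{i-n}$ for $i>n$. Check (3) reads $r_{i-n}$ from that label.

The wide checker instead obtains it from the prover. Let $\langle i\rangle\in\{0,1\}^\kappa$ be the binary expansion of $i$, and let $\chi_i$ be the multilinear indicator of that point. Put
$$A_i(Y)=\sum_{h=1}^ir_h\chi_h(Y).$$
The checker stores a point $y_i\in\mathbb F_q^\kappa$ and a claimed value $e_i$ of $A_i(y_i)$, with $y_0=0$ and $e_0=0$. In round $i$, consider the line
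$$\gamma_i(X)=(1-X)\langle\max\{i-n,0\}\rangle+Xy_{i-1}.$$
Before the coin, the prover sends a polynomial $u_i$ of degree at most $\kappa$. The checker verifies $u_i(1)=e_{i-1}$ and uses $u_i(0)$ for $r_{i-n}$ in (3). After the report, it sets
$$y_i=\gamma_i(\tilde\tau_i),\qquad e_i=u_i(\tilde\tau_i)+\tilde r_i\chi_i(y_i).$$
Since $T>m$, the point $y_m$ is known before the first coin is read. The checker accumulates $A_m(y_m)$ term by term from the labels, and checks at layer $\ell$ that it equals $e_m$.

We identify a checker with its configuration graph. A vertex consists of a layer, the label read there, and the register contents after that layer. An edge joins vertices in consecutive layers if some messages pass the checks and produce that transition. Layer 1 contains the outcomes reachable from zeroed registers. Each layer has $q^{O(1)}$ vertices in the narrow checker and $q^{O(\kappa)}$ in the wide one.

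**Lemma 2.** *Both checkers have the following properties.*

*(i) For every label sequence $z_1,\dots,z_\ell$, there is a path $w_1,\dots,w_\ell$ with these labels in which $w_t$ depends only on labels of index at most $t+T-1$.*

*(ii) Let each $w_t$ be a random vertex of layer $t$. Suppose each $\omega_i$ is uniform and independent of $(w_1,\dots,w_{\sigma i},\omega_1,\dots,\omega_{i-1})$. Consider the event that the $w_t$ form a path, every $w_{T+\sigma i}$ has label $\omega_i$, and $v_n\ne f(r_1,\dots,r_a)$. Its probability is at most $(\kappa+5)m/q$.*

*Proof.* Let $u_i^*=A_{i-1}\circ\gamma_i$, with $\gamma_i$ computed from the true coins.

For (i), report truthfully and send $p_i(\mathbf r^i)$, $g_i^*$ and $u_i^*$. All checks pass. The messages at layer $\sigma i$ need only $\omega_1,\dots,\omega_{i-1}$, whose layers are at most $\sigma i+T-1$.

For (ii), consider the pairs $(g_i,g_i^*)$, $(u_i,u_i^*)$ and $(\tilde\psi_i,\psi_i)$, where present. Each is determined by $w_{\sigma i}$ and $\omega_1,\dots,\omega_{i-1}$. A *collision* occurs if the polynomials in some pair differ but agree at $r_i$, $\tau_i$ or $\rho_i$, respectively. Their degrees are at most $2$, $\kappa$ and $3$, so a collision has probability at most $(\kappa+5)m/q$.

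Suppose the vertices form a path with the stated labels and no collision occurs. We make three backward inductions, each starting from a final check.

First, $(\tilde d_i,\tilde\omega_i)=(d_i,\omega_i)$ gives $\tilde\psi_i(\rho_i)=\psi_i(\rho_i)$. Hence $\tilde\psi_i=\psi_i$, which says $(\tilde d_{i-1},\tilde\omega_{i-1})=(d_{i-1},\omega_{i-1})$. All reports are therefore true.

Second, in the wide checker, $e_i=A_i(y_i)$ gives $u_i(\tau_i)=u_i^*(\tau_i)$. Hence $u_i=u_i^*$. It follows that $e_{i-1}=A_{i-1}(y_{i-1})$, and that $u_i(0)=r_{i-n}$ for $i>n$. In both checkers, (3) therefore uses the true old coin.

Third, $v_i=p_i(\mathbf r^i)$ and (4) give $g_i(r_i)=g_i^*(r_i)$. Hence $g_i=g_i^*$, and (2) and (3) give $v_{i-1}=p_{i-1}(\mathbf r^{i-1})$. By Lemma 1, $v_n=f(r_1,\dots,r_a)$. ∎

### C. Transformation into a Placement Problem

Close the checker into a cycle by adding all edges from layer $\ell$ to layer 1. We run $k$ staggered copies of it, where $\ell/k\ge2$ is an integer.

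An MEC node is a set of $k$ vertices with a common label, one in each layer of a residue class modulo $\ell/k$. The node carries that label. A move is *cheap*, with cost 1, if every vertex advances along an edge. Every other move to a different node is *expensive*, with cost $R$. With uniform locations, this is a basic instance.

This instance has $L_T^*=0$. Indeed, extend the locations arbitrarily to $t\le0$ and start the strategy of Lemma 2(i) once every $\ell/k$ slots. The latency is always zero, and every move after the first is cheap.

Call a slot a *hit* if its latency is 0 and a *miss* otherwise. Call it a *stay* if $x(t)=x(t-1)$. Slots $t_1<\dots<t_\ell$ form a *traversal* if there is a checker path $w_1,\dots,w_\ell$ with $w_h\in x(t_h)$, and every slot $t_{T+\sigma i}$ is a hit.

We use the reconstruction theorem of Sudan, Trevisan and Vadhan [17] in its circuit form:

> There is an absolute constant $c_0$ with the following property. If a circuit of size $s$ agrees with a polynomial $f:\mathbb F_q^a\to\mathbb F_q$ of total degree at most $a$ on at least a $c_0\sqrt{a/q}$ fraction of inputs, then a circuit of size $\mathrm{poly}(s,a,q)$ computes $f$ everywhere.

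Put
$$\delta=(\kappa+5)m/q+c_0\sqrt{a/q}.$$

**Lemma 3.** *Fix slots $t_1<\dots<t_\ell$ within an interval of $M$ slots.*

*(i) Under any $T$-slot policy, they form a traversal with a wrong answer with probability at most $(\kappa+5)m/q$.*

*(ii) If a controller of size $s$ makes them a traversal with probability greater than $\delta$, then $\Phi$ has a circuit of size $\mathrm{poly}(s,N,M,q)$.*

*Proof.* Let $w_h$ be the vertex of $x(t_h)$ in layer $h$, or a fixed vertex of that layer if there is none. Put $\omega_i=z(t_{T+\sigma i})$. The vertices $w_1,\dots,w_{\sigma i}$ depend only on private randomness and on locations up to slot $t_{\sigma i}+T-1<t_{T+\sigma i}$. Thus Lemma 2(ii) applies and proves (i).

In case (ii), the answer stored in $w_{\sigma(n+1)}$ is therefore correct with probability at least $c_0\sqrt{a/q}$. This answer is computed by running the controller for at most $M$ slots from slot $t_1$ and decoding a node by table lookup.

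The coins lie in slots $t_1+T$ and later. Hence $(r_1,\dots,r_a)$ is independent of the memory entering slot $t_1$, the random bits, and all other location coordinates, taken together. Fix those quantities so that the success probability does not decrease. We obtain a circuit of size $\mathrm{poly}(s,N,M,q)$ that agrees with $f$ on at least a $c_0\sqrt{a/q}$ fraction of inputs. Apply [17] and restrict to Boolean inputs. ∎

The next lemma turns scarcity of good runs into latency. Fix an integer $D\ge1$. An interval is *clean* if it has no expensive move and fewer than $D$ slots that are stays or misses.

**Lemma 4.** *Consider a feasible policy on any basic instance. If every interval of $M$ slots is clean with probability at most $\eta$, then*
$$\Big(1+\frac1D\Big)L_{av}+\frac D{|\mathcal Z|}\ \ge\ \frac{(1-\eta)(R-1)}{M\,\big(1+2(R-1)/D\big)}.\tag{5}$$

*Proof.* Pass to a sequence of horizons along which the expected frequencies of expensive moves, stays and misses converge. Call the limits $\bar X$, $\bar S$ and $\bar L$, so that $\bar L\le L_{av}$. The average cost is $1-\bar S+(R-1)\bar X$. Feasibility gives
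$$(R-1)\bar X\le\bar S.\tag{6}$$

Divide time into maximal visits to a single node. Call a hit a *repeat* if its visit contains an earlier hit. In every visit after the first, the number of stays is at most the number of misses plus repeats.

For a repeat in slot $t$, either $z(t)$ equals one of the previous $D$ locations, or the previous $D$ slots are all misses. The first event has probability at most $D/|\mathcal Z|$. In the second case, different repeats use disjoint blocks of misses. Hence
$$\bar S\le(1+1/D)\bar L+D/|\mathcal Z|.\tag{7}$$

An interval that is not clean contains an expensive move, or at least $D$ stays and misses. Markov's inequality, averaged over intervals, gives
$$(1-\eta)/M\le\bar X+(\bar S+\bar L)/D.\tag{8}$$
By (7), both $\bar S$ and $\bar L$ are at most the left side of (5). Substituting this and (6) into (8) proves the lemma. ∎

### D. Performance Analysis of Efficient Controllers

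**Theorem 2.** *Fix an integer $R\ge2$ and $\varepsilon\in(0,1)$. Suppose every basic instance with this $R$ has a feasible controller of polynomial size with*
$$L_{av}\le L_T^*+(1-\varepsilon)\Gamma .$$
*Then every language in PSPACE has circuits of size $a^{O(\log a)}$ on inputs of length $a$.*

*Proof.* Choose constants $D$ and then $k\ge3$ so that
$$\Big(1+\frac1D\Big)\Big(1+\frac{2(R-1)}D\Big)\Big(1+\frac{2D+1}{k-1}\Big)<\frac1{1-\varepsilon}.\tag{9}$$
Use $k$ copies of the wide checker, with
$$T=(k-1)m,\qquad \ell=km,\qquad M=\ell+Dm+D .$$
Then $M\le T\big(1+(2D+1)/(k-1)\big)$. Let $q$ be a prime between $(M+1)^{2D+2}$ and twice that number. The quantities $T$, $M$ and $q$ are polynomial in $a$, and $N=a^{O(\log a)}$.

We claim that every clean interval of $M$ slots contains a traversal. Such an interval has at least $\ell+Dm$ moves, all cheap. Among the first $Dm$ moves, exactly $D$ enter a node containing a layer-1 vertex, and these are $m$ moves apart. Each begins a checker path of $\ell$ consecutive moves, whose coins are read in its last $m$ moves. These $D$ blocks of moves are disjoint. There are fewer than $D$ misses, so one block consists of hits. This proves the claim.

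The traversal found is determined by its first slot and the set of stays in the interval. There are at most $(M+1)^D$ possibilities.

Now take the assumed controller. Suppose that no sequence of slots within an interval of length $M$ is a traversal with probability greater than $\delta$. Since $a,\kappa\le m\le M$, each interval is clean with probability at most
$$\eta=(M+1)^D\delta\le6(M+1)^{-D}+c_0(M+1)^{-1/2}.$$
As $a\to\infty$, both $\eta$ and $DM/|\mathcal Z|$ tend to zero. For large $a$, Lemma 4 and (9) give
$$L_{av}>(1-\varepsilon)\frac{R-1}{T}>(1-\varepsilon)\Gamma .$$
This contradicts the assumed guarantee, because $L_T^*=0$.

Hence Lemma 3(ii) applies for every large $a$. It gives a circuit of size $a^{O(\log a)}$ for $\Phi$. ∎

## VI. EXTENSION TO METRIC MIGRATION COSTS

The instances above have asymmetric costs and quasi-polynomially many nodes. We now remove the first feature at the price of a constant factor, and both features at the price of a factor $T^\varepsilon$.

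### A. The Symmetric Network

Take either checker with $k=1$. Let each vertex also store the label of its predecessor and the label read at the latest layer 1. Require all edges, including those from layer $\ell$ to layer 1, to update these registers correctly.

A move now costs 1 if it follows an edge in either direction, and 2 otherwise. These costs form a metric. The honest policy still has zero latency. Lemma 3 remains valid, since a forward path projects to a path of the original checker.

**Lemma 5.** *Let $D=1$ and $M=4\ell+1$. Under any $T$-slot policy, the probability that a given interval of $M$ slots is clean but has no traversal in consecutive slots is at most $2M/q^3$.*

*Proof.* In a clean interval, every slot is a hit and a cheap move. Suppose a slot $t$, other than the first, moves forward and slot $t+1$ moves backward. Then $x(t-1)$ and $x(t+1)$ are predecessors of $x(t)$, so they have the same label. This forces $z(t-1)=z(t+1)$, which has probability at most $M/q^3$ over the interval.

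Otherwise, the last $4\ell$ moves consist of a backward run followed by a forward run. One run has length at least $2\ell$. If it is forward, it contains a traversal in consecutive slots.

If it is backward, it visits layers $\ell,\dots,1$ in some slots $t,\dots,t+\ell-1$. The layer-1 label stored in $x(t)$ then equals $z(t+\ell-1)$. Since $\ell-1\ge T$, this location is independent of $x(t)$. The probability of this event, summed over $t$, is at most $M/q^3$. ∎

### B. Performance Analysis under Metric Costs

**Theorem 3.** *Fix $\varepsilon>0$, and consider basic instances with symmetric costs and $R=2$, where $T$ is part of the input in unary.*

*(a) Distinguishing $L_T^*=0$ from $L_T^*>T^{-1-\varepsilon}$ is PSPACE-hard under polynomial-time reductions.*

*(b) If all these instances have feasible polynomial-size controllers with $L_{av}\le L_T^*+T^{-1-\varepsilon}$, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

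*(c) If all have feasible polynomial-size controllers with $L_{av}\le L_T^*+\Gamma/45$, then PSPACE has circuits of size $a^{O(\log a)}$.*

*Proof.* Take $D=1$, $M=4\ell+1$, and a prime $q$ between $(M+1)^4$ and $2(M+1)^4$. Suppose a feasible policy makes each block of $\ell$ consecutive slots a traversal with probability at most $\delta$. By Lemma 5, we may use Lemma 4 with $\eta=M\delta+2M/q^3$, which tends to zero as $m$ grows. We obtain $2L_{av}+q^{-3}\ge(1-\eta)/(3M)$. For large $m$, this gives
$$L_{av}>\frac1{30\ell}.\tag{10}$$

For (c), use the wide checker with $T=2m$ and $\ell=3m$. Then $1/(30\ell)=1/(45T)>\Gamma/45$. The assumed controller violates (10), so Lemma 3(ii) gives the stated circuits.

For (b), use the narrow checker with $\sigma=(30m)^{\lceil1/\varepsilon\rceil}$. The instance has polynomial size, and $30\ell\le30mT\le T^{1+\varepsilon}$. The assumed controller again violates (10). Lemma 3(ii) now gives circuits of polynomial size.

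For (a), start from a closed formula, so that $a=0$. Deciding its truth is PSPACE-complete [19], and we may pad it to make $m$ large. Build the instance of (b) with the additional check $v_n=1$. This takes polynomial time.

If the formula is true, the honest policy passes the new check and $L_T^*=0$. If it is false, every traversal has a wrong answer. By Lemma 3(i), the bound leading to (10) then holds uniformly over all feasible $T$-slot policies. Thus $L_T^*>T^{-1-\varepsilon}$. ∎

The bounds in [1, Eqs. (21), (23)] give **PSP** a gap of $O(1/V)$ to the optimum. By Theorem 3(b), that optimum cannot be read as $L_T^*$ unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

## VII. CONCLUSION

We studied how far efficient algorithms can improve on frame-based service placement with i.i.d. locations and exact predictions. For each integer $R\ge2$, **PSP** approaches the gap $(R-1)/(T+R-1)$. Polynomial-size controllers cannot improve this guarantee by any constant factor unless PSPACE has quasi-polynomial circuits. This covers polynomial-size implementations of per-slot replanning, history-based weights and learned policies.

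The lower bounds concern worst-case networks in which $N$ and $T$ grow, and they do not exclude gains on small or structured networks. For metric costs in $\{1,2\}$ we determined the order $1/T$ under the same assumption, but the best constant remains open.
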